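# A Uniform Greedy Bound for Planar Coverage by Identical Exponentially Decaying Sensors, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy placement of identical, independent sensors in a space without obstacles. In the planar model of Van Over, Li, Chong and Pezeshki, the detection probability decays exponentially at rate $\lambda$ up to a range $\delta$. We prove that the greedy algorithm attains at least $0.64>1-e^{-1}$ of the optimum in this model, for every decay rate, range, event mass and number of sensors. A lattice example shows that no such constant exceeds $0.67232$. For arbitrary finite sets of candidate sites, we also determine when $1-e^{-1}$ is the exact worst case. For a fixed nontrivial, nonincreasing, left-continuous detection profile, this happens if and only if the dimension is at least three and sensing is all-or-nothing. In each fixed dimension $d\ge3$, the worst case of the exponential model is $1-e^{-1}+(1-2e^{-1}+o(1))\lambda\delta$ as $\lambda\delta\to0$.

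## I. INTRODUCTION

Placing $K$ sensors so as to detect a random event is a standard finite-horizon decision problem. Its objective is monotone and submodular, so the greedy algorithm attains at least $1-e^{-1}\approx0.632$ of the optimum [2]. Much work on the problem seeks better guarantees that can be computed for a given instance.

Van Over, Li, Chong and Pezeshki [1] give such a guarantee and prove that it dominates the greedy curvature bound of Conforti and Cornuéjols [3]. They apply it to planar sensors with exponential decay and finite range, where it exceeds $1-e^{-1}$ for some decay rates. However, when the range spans the mission space, it tends to $1/K$ as the decay rate tends to zero. We ask how large a guarantee holds throughout their sensor model. Our answers concern identical, independent sensors without obstacles.

- In the plane, with exponential decay, the greedy algorithm always attains $0.64$ of the optimum (Theorem 1).
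- No valid bound, however it is computed, stays above a constant larger than $0.67232$ on all lattice instances of the model in [1] (Theorem 4).
- With arbitrary candidate sites, we find all detection profiles and dimensions for which $1-e^{-1}$ is tight (Theorem 2). In dimension three and above, we find the exact first-order effect of slow exponential decay (Theorem 3).

Section II sets up the model, and Section III reviews earlier bounds. Section IV proves Theorems 1–3. Section V returns to the lattice problem of [1].

## II. MATHEMATICAL PRELIMINARIES

### A. Problem Setup

**Definition 1.** A **profile** is a nonincreasing, left-continuous function $\phi:[0,\infty)\to[0,1]$ that is not constant on $(0,\infty)$. For $\lambda\ge0$ and $0<\delta<\infty$, the **exponential profile** is
$$\phi_{\lambda,\delta}(t)=e^{-\lambda t}\,\mathbf 1\{t\le\delta\}.$$
The profiles $\phi_{0,\delta}$ are called **Boolean**.

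An instance consists of a finite set $X\subset\mathbb R^d$ of events with masses $R(x)\ge0$, a finite set $\mathcal A$ of sites in $\mathbb R^d$, and a horizon $1\le K\le|\mathcal A|$. A sensor at site $s$ detects $x$ with probability $p(x,s)=\phi(\|x-s\|)$. The objective is
$$H(S)=\sum_{x\in X}R(x)\Big(1-\prod_{s\in S}(1-p(x,s))\Big).$$
Let $O$ be a set of $K$ sites maximizing $H$.

*Greedy algorithm.* Put $G_0=\emptyset$. For $i=1,\dots,K$, choose $g_i\notin G_{i-1}$ to maximize $H(G_{i-1}\cup\{g_i\})$, breaking ties arbitrarily, and put $G_i=G_{i-1}\cup\{g_i\}$. Write $G=G_K$ and $\rho_i=H(G_i)-H(G_{i-1})$.

**Definition 2.** The **worst-case ratio** $\beta_d(\phi)$ is the infimum of $H(G)/H(O)$ over all instances in $\mathbb R^d$ with $H(O)>0$ and all greedy runs.

*Remark 1.* Different sites may share a position, so strings with repeated placements are included. Unlimited range is obtained by taking $\delta$ larger than every distance in the instance.

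### B. Conventions for the Following Results

Submodularity gives $\rho_1\ge\dots\ge\rho_K$. If $\rho_K=0$, then $G$ is optimal. In proving lower bounds we therefore scale $R$ so that $\rho_K=1$. We fix $\gamma>0$ and aim for the bound
$$\frac{H(G)}{H(O)}\ge1-\frac1{e(1+\gamma)}.\tag{1}$$
We write $t^+=\max\{t,0\}$. For $0<\varepsilon<1$ and any $\rho>0$,
$$\psi(\varepsilon):=\varepsilon+(1-\varepsilon)\ln(1-\varepsilon)=\int_0^\rho\Big(\frac1\rho-\frac{1-\varepsilon}r\Big)^+dr.\tag{2}$$
Note that $\psi(\varepsilon)=O(\varepsilon^2)$.

### C. Outcomes and Stacks

An **outcome** is a pair $z=(x,D)$, where $D\subseteq\mathcal A$ is the set of sites that would detect $x$. Its mass is
$$\nu(z)=R(x)\prod_{s\in D}p(x,s)\prod_{s\notin D}(1-p(x,s)).$$
We discard outcomes of mass zero. Then $H(S)$ is the mass of the outcomes with $D\cap S\ne\emptyset$.

The **index** of $z$ is the least $i$ with $g_i\in D$, and its **level** is $\ell(z)=\rho_i$. If $D\cap G=\emptyset$, the index is $K+1$ and the level is $1/(1+\gamma)$. The greedy rule says that for every site $s$ and every $i\le K$,
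$$\nu\{z:\ s\in D,\ z\text{ has index at least }i\}\le\rho_i.\tag{3}$$

To **stack** a set of outcomes, we lay them end to end on $[0,\infty)$ as intervals of length $\nu(z)$, starting at $0$, in order of decreasing index.

**Lemma 1.**

(a) *In a stack of outcomes that are all detected by one site, those of index $i\le K$ lie in $[0,\rho_i]$, and those of index $K+1$ lie in $[0,1]$.*

(b) *Let $\rho_j<e$, and let $F\ge0$ be nonincreasing on $[1,e]$. Then*
$$\sum_z\nu(z)F(\ell(z))\le\int_{\rho_j}^eF(r)\,dr,$$
*where the sum is over the outcomes detected by $g_j$ with index less than $j$ and level less than $e$.*

*Proof.* Part (a) follows from (3), with $i=K$ for the second claim. For (b), stack all outcomes detected by $g_j$. Those of index $j$ fill $[0,\rho_j]$. By (a), those in the sum occupy disjoint parts of $[\rho_j,e]$, and an outcome covering the point $r$ has level at least $r$. ∎

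## III. PREVIOUS WORK

Earlier guarantees that bear on this problem fall into three categories.

**Category 1. Bounds for All Submodular Functions.** Nemhauser, Wolsey and Fisher [2] prove that the greedy algorithm attains $1-(1-1/K)^K$ of the optimum for every monotone submodular function with value zero at $\emptyset$. Hence $\beta_d(\phi)\ge1-e^{-1}$. Conforti and Cornuéjols [3] obtain $(1-e^{-c})/c$ for total curvature $c$.

**Category 2. Bounds Computed from the Instance.** The sensor model comes from Zhong and Cassandras [4]. Curvature bounds for it appear in [5], [6]. The bound of [1] is generalized in [7], and another instance-specific method is given in [8]. These bounds can be close to one. We know of no constant above $1-e^{-1}$ that has been derived from them for all decay rates and horizons.

**Category 3. Geometric Maximum Coverage.** This is the closest work. Badanidiyuru, Kleinberg and Lee [9] prove the greedy bound $1-(1-1/r)^r$ for set systems of covering multiplicity $r$. This gives $3/4$ for halfplanes, while they show that $1-e^{-1}$ is tight for halfspaces in $\mathbb R^4$. Chaplick et al. [10] give local search approximation schemes for unweighted coverage by disks. Bhore, Chan and Manurangsi [11] beat $1-e^{-1}$ on weighted set systems of linear 2-shallow cell complexity by taking the best of three algorithms.

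The results in Category 3 concern Boolean sensing and rely on sparse interaction between sets. Imperfect detection destroys that sparsity. If $n$ sensors each detect an event with probability in $(0,1)$, then every one of the $\binom n2$ pairs has an outcome detected by that pair alone. Handling this is the main task below.

We borrow three tools. The weights in Lemma 2 adapt the dual of the classical linear programming analysis [2], [3]. The partition into cones in Lemma 5 is the nearest-neighbor device of Stone [12] and Yao [13]. The sampling in Lemma 6 is that of Clarkson and Shor [14].

## IV. MAIN RESULTS

The classical analysis is tight when each greedy step takes a thin slice from many optimal sensors, all of equal marginal value. We first show that unreliable or overlapping detection by optimal sensors yields a saving over this analysis. We then use geometry to limit how thinly the remaining mass can be sliced.

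### A. A Criterion for Improvement

Define
$$u(r)=\Big(\frac1r-\frac1e\Big)^+,\qquad y(r)=1+\gamma-\frac1r.$$
Both are nonnegative at every level. Put
$$O'=O\setminus G,\qquad k=|O'|,\qquad G'=\{g_i\in G\setminus O:\rho_i<e\},$$
so that $|G'|\le k$.

An outcome is **live** if no site of $G\setminus G'$ detects it. Liveness, index and level depend only on $D\cap G$. Given $x$, they are therefore independent of the detections by $O'$. Let $\mu_i(x)$ be the mass of the live outcomes at $x$ of index at least $i$. Finally, set
$$\Phi=\sum_{\substack{z\text{ live}\\D\cap O'\ne\emptyset}}\nu(z)u(\ell(z))-\sum_{\substack{z\text{ live}\\D\cap O'=\emptyset}}\nu(z)y(\ell(z)).$$

**Lemma 2.** *If $\Phi\le k$, then (1) holds.*

*Proof.* The outcomes of index $i\le K$ have total mass $\rho_i$, and $y(\ell)=0$ at index $K+1$. Thus
$$\sum_z\nu(z)y(\ell(z))=(1+\gamma)H(G)-K.$$
Summing $u+y\ge1+\gamma-1/e$ over the outcomes detected by $O$ gives
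$$(1+\gamma-e^{-1})H(O)\le(1+\gamma)H(G)-K+\sum_{D\cap O\ne\emptyset}\nu\,u(\ell)-\sum_{D\cap O=\emptyset}\nu\,y(\ell).$$
The live outcomes contribute exactly $\Phi$ to the last two terms. Every other outcome is detected by some $g_j\in G\setminus G'$.

If $\rho_j\ge e$, then $u(\ell)=0$ on all outcomes detected by $g_j$. Otherwise $g_j\in G\cap O$, and by Lemma 1(b) these outcomes contribute at most
$$\rho_ju(\rho_j)+\int_{\rho_j}^eu(r)\,dr=1-\ln\rho_j\le1.$$
Since $|G\cap O|=K-k$, the last two terms total at most $\Phi+K-k\le K$. ∎

**Definition 3.** Fix $\theta\in(0,1)$. A site $o\in O'$ is **strong** for $x$ if $p(x,o)\ge\theta$. If exactly one site is strong for $x$, it is the **owner** of $x$. A live outcome $(x,D)$ is **owned by $o$** if $o$ is the owner of $x$ and $o\in D$. All other live outcomes are **unowned**.

Put
$$h(r)=\min\Big\{\frac{1-\theta}\theta\,y(r),\ \frac\theta2\,u(r)\Big\}.\tag{4}$$
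When every nonzero detection probability is at least $\theta$, we may instead use
$$h(r)=\frac\theta2\,u(r).\tag{5}$$
In both cases $w=u-h$ is nonincreasing, and $0\le w\le u$, for $r\ge1/(1+\gamma)$.

**Lemma 3.** *The unowned outcomes contribute at most*
$$\sum_{z\text{ unowned}}\nu(z)\,|D\cap O'|\,w(\ell(z))$$
*to $\Phi$.*

*Proof.* Condition on $x$ and on $D\cap G$, which fixes the level. If $x$ has an owner, condition also on its failure and remove it. The remaining sites of $O'$ detect independently, with probabilities $p_o$. Let $S=\sum p_o$ and $P=1-\prod(1-p_o)$. We must show that, at the fixed level,
$$Pu-(1-P)y\le Sw.\tag{6}$$

Suppose that at least two of the $p_o$ are at least $\theta$. If $n$ is the number of detections, then $(n-1)^+\ge\frac n2\mathbf 1\{n\ge2\}$. Given that any one site detects, another does so with probability at least $\theta$. Hence
$$S-P=\mathbb E(n-1)^+\ge\theta S/2.$$
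Since $w\ge(1-\theta/2)u$, inequality (6) follows.

Otherwise all $p_o$ are less than $\theta$. In the setting of (5) they vanish, and (6) reads $-y\le0$. In the setting of (4), both sides of (6) are affine in each $p_o$, so it suffices to check $p_o\in\{0,\theta\}$. With no nonzero value, (6) again reads $-y\le0$. With one, it reads $\theta u-(1-\theta)y\le\theta w$, which holds by (4). Two or more were treated above. ∎

For each $o\in O'$, form the **stack of $o$** from the outcomes owned by $o$ and the unowned outcomes detected by $o$. Let $J_o$ be the set of points $r>1$ covered by owned outcomes in this stack. For $r\in J_o$, let $\ell_o(r)$ be the level of the outcome covering $r$.

**Definition 4.** For $0<\varepsilon<1$, the **saving** $I$ and the **excess** $E$ are
$$I=\int_1^e\min\Big\{\frac\varepsilon r,h(r)\Big\}dr,\qquad E=\sum_{o\in O'}\int_{J_o}\Big(\frac1{\ell_o(r)}-\frac{1-\varepsilon}r\Big)dr.$$

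**Lemma 4.** *If $E\le(I-\gamma)k$, then (1) holds.*

*Proof.* Give a point of a stack the value $u(\ell)$ if an owned outcome covers it, $w(\ell)$ if an unowned outcome covers it, and zero if it is uncovered. By Lemma 3, $\Phi$ is at most the total integral of these values over the $k$ stacks. Live outcomes have level below $e$, so every stack lies in $[0,e]$ by Lemma 1(a).

On $[0,1]$ the value is at most $1+\gamma-1/e$. An outcome covering $r\in(1,e)$ has level at least $r$. So if $r\notin J_o$, the value is at most $w(r)=u(r)-h(r)$. If $r\in J_o$, the value equals
$$u(r)-\frac\varepsilon r+\Big(\frac1{\ell_o(r)}-\frac{1-\varepsilon}r\Big).$$
Since $\int_1^eu=1/e$, we obtain $\Phi\le(1+\gamma-I)k+E\le k$. Now apply Lemma 2. ∎

### B. Two Bounds on the Excess

The first bound uses decay. Optimal sensors lying in nearly the same direction from a greedy sensor detect each other's events, so they can be charged as a group.

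**Lemma 5.** *Let $0<\sigma<1$ and $0<\chi\le1$. Suppose that the unit sphere of $\mathbb R^d$ can be partitioned into $N$ sets of diameter at most $\sigma$. Suppose also that, for all $t,t'\ge0$,*
$$\phi(t')\ge\theta\quad\Longrightarrow\quad\phi(\max\{t,\ \sigma t+t'\})\ge\chi\,\phi(t).\tag{7}$$
*Then $E\le kN\psi(\varepsilon)/\chi$.*

*Proof.* Only outcomes whose index $i$ satisfies $g_i\in G'$ contribute to $E$. Fix such an $i$ and take $g_i$ as the origin. The partition divides space into $N$ cones, and we assign the origin to one of them. Let $o_1,\dots,o_n$ be the sites of $O'$ in one cone, with $\|o_1\|\ge\dots\ge\|o_n\|$.

Let $j<l$, and let $x$ have owner $o_j$. We claim that
$$p(x,o_l)\ge\chi\,p(x,g_i).\tag{8}$$
This is clear if $o_l=0$. Otherwise, let $Q$ be the rotation taking the direction of $o_j$ to that of $o_l$ and fixing their orthogonal complement. Then
$$\|x-Qo_j\|\le\|x-Qx\|+\|Qx-Qo_j\|\le\sigma\|x\|+\|x-o_j\|.$$
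The point $o_l$ lies on the segment from $0$ to $Qo_j$. By convexity,
$$\|x-o_l\|\le\max\{\|x\|,\ \sigma\|x\|+\|x-o_j\|\},$$
and (7) gives (8).

Let $m_j$ be the mass of the outcomes of index $i$ owned by $o_j$, and put $M_l=m_1+\dots+m_l$. For $j<l$, consider the outcomes of index at least $i$ that are owned by $o_j$ and detected by $o_l$. Summing over the events with owner $o_j$, their mass is
$$\sum_x\mu_i(x)p(x,o_j)p(x,o_l)\ge\chi\sum_x\mu_i(x)p(x,o_j)p(x,g_i)=\chi m_j.$$
These sets of outcomes are disjoint for different $j$. They count in (3) for $s=o_l$, but they are absent from the stack of $o_l$. Hence the outcomes of index $i$ in that stack lie in $[0,\rho_i-\chi M_{l-1}]$.

Let $F(r)=(1/\rho_i-(1-\varepsilon)/r)^+$ for $r>0$, and $F(r)=0$ otherwise. This function is nondecreasing. So the outcomes of index $i$ owned by $o_l$ contribute to $E$ at most
$$\int_0^{m_l}F(\rho_i-\chi M_{l-1}-t)\,dt\le\int_{M_{l-1}}^{M_l}F(\rho_i-\chi t)\,dt.$$
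By (2), the sum over $l$ is at most $\psi(\varepsilon)/\chi$. There are $N$ cones and at most $k$ indices. ∎

*Remark 2.* For $\phi_{\lambda,\delta}$, condition (7) holds with $\chi=\theta$ whenever $e^{-(1-\sigma)\lambda\delta}\le\theta<1$. Indeed, $\phi(t')\ge\theta$ then forces $t'\le(1-\sigma)\delta$. For $t\le\delta$, the maximum in (7) is at most both $\delta$ and $t+t'$. For $t>\delta$ there is nothing to prove.

The saving from (4) vanishes as $\theta\to1$, so Lemma 5 gives no uniform bound for slow decay. In that regime we use planarity.

**Lemma 6.** *Let $d=2$ and $\phi=\phi_{\lambda,\delta}$ with $e^{-\lambda\delta}\ge\theta=4/5$. Then*
$$E\le\Big(0.21\,\varepsilon+\frac{158}{15}\cdot\frac{\varepsilon^2}{2(1-\varepsilon)}\Big)k.$$

*Proof.* Here a site of $O'$ is strong for $x$ exactly when it is in range of $x$.

(a) *Few greedy sites share a typical event.* For a live outcome $z=(x,D)$ of index $i\le K$, let $n(z)$ be the number of sites of $G'\setminus\{g_i\}$ in range of $x$. We claim that, over these outcomes,
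$$\sum_z\nu(z)\frac{n(z)}{\ell(z)}\le1.68\,k.\tag{9}$$
Take $g_i,g_j\in G'$ with $i<j$, both in range of $x$. Let $p_i,p_j\ge4/5$ be their detection probabilities. The live outcomes at $x$ of index $i$ that $g_j$ detects have mass $M=\mu_i(x)p_ip_j$. The pair $\{g_i,g_j\}$ contributes to the left side of (9), at $x$, at most
$$\frac{\mu_i(x)p_i}{\rho_i}+\frac{\mu_i(x)(1-p_i)p_j}{\rho_j}\le M\Big(\frac5{4\rho_i}+\frac14\Big).$$
For fixed $j$, Lemma 1(b) bounds the sum over $i$ and $x$ by
$$\int_1^e\Big(\frac5{4r}+\frac14\Big)dr=1+\frac e4<1.68.$$
This proves (9).

(b) *Few pairs share an uncrowded event.* Call $(g,o)\in G'\times O'$ **linked** if some event with owner $o$ is in range of $g$. Among such events, choose a witness with the fewest other sites of $G'$ in range, and call that number $n(g,o)$.

Keep all of $O'$, and keep each site of $G'$ independently with probability $\tau=15/64$. Join a linked pair by an edge if $g$ and $o$ are exactly the kept sites in range of its witness.

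This bipartite graph is planar. An edge whose ends share a position is isolated and can be set aside. Draw the other edges as segments. By convexity of disks, no segment contains a third kept site. Two edges without a common end are strictly separated by the perpendicular bisector of their witnesses.

A bipartite planar graph has at most twice as many edges as vertices. Taking expectations gives $\sum\tau(1-\tau)^{n(g,o)}\le2(1+\tau)k$, that is,
$$\sum_{(g,o)\text{ linked}}(7/8)^{2n(g,o)}\le\frac{158}{15}\,k.\tag{10}$$

(c) *Combining the estimates.* In the integrand of $E$, write
$$\frac1{\ell(z)}=\frac{\varepsilon n(z)/8}{\ell(z)}+\frac{1-\varepsilon n(z)/8}{\ell(z)}.$$
By (9), the first term contributes at most $0.21\,\varepsilon k$.

An outcome of index $i$ owned by $o$ has $n(z)\ge n:=n(g_i,o)$. Put $b=1-\varepsilon n/8$ and $c=1-\varepsilon$. The remaining contribution of the pair $(g_i,o)$ is at most $\int_0^{\rho_i}(b/\rho_i-c/r)^+dr$. This is zero if $n\ge8$. Otherwise it equals
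$$b-c-c\ln\frac bc\le\frac{(b-c)^2}{2c}\le\frac{\varepsilon^2}{2(1-\varepsilon)}\,(7/8)^{2n},$$
where we used $1-n/8\le(7/8)^n$. Summing with (10) completes the proof. ∎

### C. The Planar Bound

**Theorem 1.** *For all $\lambda\ge0$ and $\delta>0$, we have $\beta_2(\phi_{\lambda,\delta})\ge0.64$.*

*Proof.* Take $\gamma=0.022$, for which the right side of (1) exceeds $0.64$. We verify the hypothesis of Lemma 4. By (2), whenever $\varepsilon<c$,
$$\int_1^e\Big(\frac\varepsilon r-c\,u(r)\Big)^+dr\le c\,\psi(\varepsilon/c).\tag{11}$$

(a) Suppose $e^{-\lambda\delta}\ge0.8$. Take $\theta=0.8$ and $\varepsilon=0.056$, and use (5). By (11),
$$I\ge0.056-0.4\,\psi(0.14)>0.05188.$$
Lemma 6 gives $E\le0.02926\,k\le(I-\gamma)k$.

(b) Suppose $e^{-\lambda\delta}<0.8$. Take $\theta=0.92$ and $\varepsilon=0.046$, and use (4). Ten arcs of $36^\circ$ partition the circle, and each has diameter less than $\sigma=0.62$. Since $0.8^{0.38}<0.92$, Remark 2 applies. Lemma 5 then gives
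$$E\le\frac{10\,\psi(0.046)}{0.92}\,k\le0.01169\,k.$$
Put $a=(1-\theta)/\theta=2/23$ and $r_*=(1+\varepsilon/a)/(1+\gamma)=1529/1022$. Then
$$\int_1^e\Big(\frac\varepsilon r-a\,y(r)\Big)^+dr=a(1+\gamma)(r_*\ln r_*-r_*+1)<0.00948.$$
With $c=0.46$, the bound in (11) is $0.46\,\psi(0.1)<0.00239$. Therefore
$$I>0.046-0.00948-0.00239=0.03413,$$
and again $E\le(I-\gamma)k$. ∎

### D. Other Profiles and Dimensions

The next construction uses the classical tight weights of [2], [3]. We place them on the familiar axis-and-circle configuration whose Delaunay graph has quadratic size.

**Lemma 7.** *Let $d\ge3$. If a profile $\phi$ vanishes beyond $\delta$ and $q=\phi(\delta)>0$, then $\beta_d(\phi)\le(1-e^{-q})/q$.*

*Proof.* Scale so that $\delta=1$, and work in $\mathbb R^2\times\mathbb R$. Fix distinct unit vectors $v_1,\dots,v_{K+1}\in\mathbb R^2$. For small $\eta>0$, choose distinct heights $t_1,\dots,t_K\in[0,\eta]$. The events are $x_{ij}=(v_i,t_j)$. The sites are
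$$o_j=(0,t_j),\qquad g_i=\big((1+\sqrt{1-\eta^2})\,v_i,\ 0\big),\qquad 1\le i,j\le K.$$
For small $\eta$, the only sites in range of $x_{ij}$ are $o_j$, at distance one, and $g_i$ when $i\le K$. Put $p_{ij}=p(x_{ij},g_i)$ for $i\le K$, and $p_{K+1,j}=q$. Then $p_{ij}\ge q$, and left-continuity gives $p_{ij}\to q$ as $\eta\to0$.

Let $c_i=\frac1K(1-q/K)^{i-1}$ for $i\le K$, and let $c_{K+1}=1-\sum_{i\le K}c_i\ge0$. Set $R(x_{ij})=c_i/p_{ij}$. After $g_1,\dots,g_{i-1}$ are chosen, each $g_l$ with $l\ge i$ has gain $Kc_l\le Kc_i$. Each $o_j$ has gain at most
$$\sum_{l\ge i}c_l+(1-q)\sum_{l<i}c_l=(1-q/K)^{i-1}=Kc_i.$$
Thus $g_1,\dots,g_K$ is a greedy run, with value $K(1-(1-q/K)^K)/q$. The value of $\{o_1,\dots,o_K\}$ tends to $K$ as $\eta\to0$. Now let $K\to\infty$. ∎

**Theorem 2.** *Let $\phi$ be a profile and $d\ge1$. If $d\ge3$ and $\phi$ is Boolean, then $\beta_d(\phi)=1-e^{-1}$. In every other case, $\beta_d(\phi)>1-e^{-1}$.*

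*Proof.* For Boolean profiles, use Theorem 1 when $d\le2$. When $d\ge3$, use Lemma 7 with $q=1$ and the bound of [2].

Any other profile takes a value in $(0,1)$ at some $t_1>0$. By left-continuity, $\phi(t_0)<1$ for some $t_0\in(0,t_1)$. Choose
$$\theta\in(\phi(t_0),1),\qquad\sigma=1-t_0/t_1,\qquad\chi=\phi(t_1).$$
If $\phi(t')\ge\theta$, then $t'<(1-\sigma)t_1$, so $\sigma t+t'\le\max\{t,t_1\}$. Condition (7) follows, because $\min\{\phi(t),\chi\}\ge\chi\phi(t)$. By compactness, Lemma 5 applies with some finite $N=N(d,\sigma)$. Hence $E\le O(\varepsilon^2)k$, uniformly over instances.

Let $h_0$ be the function (4) with $\gamma=0$. It is positive on $(1,e)$, and $h\ge h_0$ for every $\gamma>0$. By dominated convergence, as $\varepsilon\to0$,
$$\frac I\varepsilon\ge\int_1^e\min\Big\{\frac1r,\frac{h_0(r)}\varepsilon\Big\}dr\longrightarrow1.$$
For small $\varepsilon$, Lemma 4 therefore applies with $\gamma=\varepsilon/2$. ∎

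**Theorem 3.** *For each fixed $d\ge3$, as $\lambda\delta\to0$,*
$$\beta_d(\phi_{\lambda,\delta})=1-\frac1e+\Big(1-\frac2e+o(1)\Big)\lambda\delta.$$

*Proof.* For the upper bound, expand the bound of Lemma 7 with $q=e^{-\lambda\delta}$ around $q=1$.

For the lower bound, fix $\sigma\in(0,1)$ and put
$$\theta=e^{-(1-\sigma)\lambda\delta},\qquad a=\frac{1-\theta}\theta\sim(1-\sigma)\lambda\delta,\qquad\varepsilon=2a.$$
Remark 2 and Lemma 5 give $E\le O(a^2)k$. Since $\varepsilon/r\ge a(1-1/r)$ on $[1,e]$,
$$I\ge a\int_1^e\min\Big\{1-\frac1r,\ \frac{\theta u(r)}{2a}\Big\}dr=(e-2-o(1))\,a.$$
So Lemma 4 applies with $\gamma=(e-2-o(1))a$, and (1) gives
$$\beta_d(\phi_{\lambda,\delta})\ge1-e^{-1}+(1-\sigma)(1-2e^{-1}-o(1))\lambda\delta.$$
Since $\sigma$ can be arbitrarily small, the result follows. ∎

## V. APPLICATION

In the sensor problem of [1], the sites and the events are the lattice points of a polygon, and the profile is exponential. Theorem 1 applies, so the bound computed in [1] can always be replaced by its maximum with $0.64$.

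This constant exceeds the classical $1-(1-1/K)^K$ for every $K\ge24$. For smaller horizons, including the experiment in [1] with $K=10$, the classical bound is larger. The next example limits further improvement, even when every lattice point of a square is available.

**Theorem 4.** *For every $\eta>0$ there is an instance with an exponential profile and $K=5$, whose sites and events are all the lattice points of a square, such that every greedy run satisfies*
$$\frac{H(G)}{H(O)}\le1-(4/5)^5+\eta=0.67232+\eta.$$

*Proof.* Let $x_1,\dots,x_5$ be the vertices of a regular pentagon inscribed in the unit circle. We first show that if $s\ne0$ is within distance one of at least two vertices, then
$$V(s):=\sum_{j:\,\|s-x_j\|\le1}5^{-\|s-x_j\|}<0.98.\tag{12}$$
Each vertex in this sum satisfies $2\langle s,x_j\rangle\ge\|s\|^2>0$. So there are at most three of them, and if there are three, they are consecutive.

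With two vertices, the distances are at most one and sum to more than $1.17$. Convexity gives $V(s)\le5^{-0.17}+0.2<0.98$.

With three vertices, adding the inequalities for the outer two gives $\|s\|\le2\cos72^\circ<0.62$. The middle vertex thus contributes at most $5^{-0.38}$. The outer two are more than $1.9$ apart, so they contribute at most $5^{-0.9}+0.2$. The total is below $0.98$, proving (12).

Now fix $q\in(0.2,0.202)$ and put $\lambda=-\ln q$. Replacing $1/5$ by $q$ multiplies each term of (12) by at most $1.01$, so the sum stays below $0.99$. For large $n$, take $\delta=1+1/n$ and the lattice of spacing $1/n^2$ in $[-2,2]^2$. Give mass one to a lattice point nearest each $x_j$, and mass zero to all other points. Placing sensors on these five events gives $H(O)=5$.

Choose any greedy run for each $n$. We show by induction on $i\le5$ that the undetected mass of each of the five events after $i$ steps tends to $(1-q)^i$. Assume this for $i-1$, and write $\mu=(1-q)^{i-1}$.

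Some unused site within $O(n^{-2})$ of the origin has all five events in range, and its gain tends to $5q\mu>\mu$. Consider any subsequence along which $g_i$ converges to a point $s$ and has a fixed subset $J$ of the five events in range. Then $\|s-x_j\|\le1$ for $j\in J$, and the greedy rule gives
$$\sum_{j\in J}q^{\|s-x_j\|}\ge5q>1.$$
This forces $|J|\ge2$. The bound $0.99$ then forces $s=0$, and hence $|J|=5$. By compactness, the induction step follows.

Thus $H(G)/H(O)\to1-(1-q)^5$. Take $q$ close to $1/5$ and $n$ large, and rescale to the integer lattice. ∎

*Remark 3.* Restricting the sites gives slightly worse examples. Let $K\ge6$ and $2\cos(2\pi/K)-1<t<1$. Suppose that $\phi(1)=1/K$ and that $\phi$ vanishes beyond $1$. Put unit masses at the vertices $x_j$ of a regular $K$-gon on the unit circle. Put $K$ sites at the origin and one site at each $(1+t)x_j$.

Each outer site has only its own vertex in range. If every event has undetected mass $\mu$, an outer site gains $\phi(t)\mu$ and a central site gains $\mu$. So a greedy run may use only central sites, and
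$$\beta_2(\phi)\le\frac{1-(1-1/K)^K}{\phi(t)}.$$
Taking $K=6$ and $t\to0$ gives $\beta_2(\phi_{\ln6,1})\le1-(5/6)^6<0.6652$.

Taking instead $\phi=1$ on $[0,t]$ and $\phi=1/K$ on $(t,1]$, with $K\to\infty$, gives $\inf_\phi\beta_2(\phi)=1-e^{-1}$. Hence no constant above $1-e^{-1}$ holds for all planar profiles at once, although Theorem 2 gives one for each profile separately.

## VI. CONCLUSIONS AND FUTURE WORK

For the planar sensor model of [1], the best constant guarantee for the greedy algorithm lies between $0.64$ and $0.67232$. With arbitrary sites it lies between $0.64$ and $0.6652$. We have not determined either constant exactly.

With arbitrary sites, the uniform gain over $1-e^{-1}$ depends on both the dimension and the shape of the decay. It is lost in dimension three, and it is lost in the plane if all profiles are allowed. Closing the two intervals remains open, as does finding the worst planar ratio as a function of $\lambda\delta$.
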